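\documentclass[british]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,geometry,babel}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{notation}[thm]{Notation}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IQ}{\mathbb{Q}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\II}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\dd}{\,\textup{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{The Distance to de Finetti Voting Models\\ for Electorates with Smoothly Distributed Margins}
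\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Toth's de Finetti voting models were introduced with the claim that they approximate all electorates of $n$ voters, exchangeable within groups, up to a total variation error of order $1/n$. This fails in general. We determine how much of it is true when the group voting margins follow a discretised, compactly supported $C^4$ density $f$ on a subcritical scale, with the same ratio $\sigma\to0$ of binomial noise to margin in each group. The distance to the nearest de Finetti voting model is then $(c\,\cI(f)+o(1))\sigma^3$, where $c>0$ is universal and $\cI(f)$ is the surface integral of $\Delta f/2$ over the zeros of $f$. If only a fixed fraction $\theta$ of each group is polled, $c$ is replaced by a constant of exact order $\theta^{-3}\exp(-\pi^2/(2\theta))$. Suppose that $\cI(f)>0$, the groups have comparable sizes, and the per capita margins are of order $n^{-\alpha}$. Then the error $O(1/n)$ is attainable for the whole population if and only if $\alpha\leq1/6$. For $1/6<\alpha<1/4$, there is a sharp threshold for attaining it, at the polled fraction $\pi^2/((6\alpha-1)\ln n)$.
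\end{abstract}

Keywords: probabilistic voting models, finite exchangeability, de Finetti representation, total variation distance, phase transitions

2020 Mathematics Subject Classification: 60G09, 60F05, 41A25, 91B12

\section{Introduction}

Consider a population of $n$ voters divided into a fixed number $M$ of groups of sizes $n_1,\ldots,n_M$. Voter $i$ of group $\lambda$ casts a vote $X_{\lambda i}\in\{-1,1\}$, and $S_{n,\lambda}:=\sum_iX_{\lambda i}$ is the voting margin of the group. A voting measure is a joint distribution of the votes which is invariant under reversing all of them. For $m\in[-1,1]^M$, let $P_m^{\otimes n}$ be the distribution of independent votes with mean $m_\lambda$ in group $\lambda$. A \emph{de Finetti voting model} \cite{Toth} is a sequence of mixtures
\begin{equation}\label{eq:dF}
\int_{[-1,1]^M}P_m^{\otimes n}\,\mu_n(\textup{d}m),
\end{equation}
where the de Finetti measures $\mu_n$ are symmetric probability measures.

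Toth \cite{Toth} obtains $\mu_n$ by contracting a fixed measure $\mu$ by factors $\varepsilon_{n,\lambda}\to0$. In the subcritical regime $\varepsilon_{n,\lambda}\sqrt{n_\lambda}\to\infty$, he proves that
\[
\boldsymbol{S}_n:=\left(\frac{S_{n,1}}{\varepsilon_{n,1}n_1},\ldots,\frac{S_{n,M}}{\varepsilon_{n,M}n_M}\right)
\]
converges in distribution to $\mu$. He singles out this regime because the election data of Gelman et al.\ \cite{GKB} point to per capita margins of order $n^{-\alpha}$ with $0.1\leq\alpha\leq0.2$.

Thus the models (\ref{eq:dF}) reproduce any symmetric distribution of margins in the weak limit. The introduction of \cite{Toth} claims much more: that for large $n$ they cover every model which is exchangeable within groups, with a total variation error of order $1/n$. The theorem of Diaconis and Freedman \cite{DF} cited for this claim gives an error $O(k/n)$ for $k$ of the $n$ votes. It yields $O(1/n)$ only for bounded $k$, and nothing for the whole population. In fact, the distance can tend to $1$ (see Example \ref{exa:rough}). The limit theorems in \cite{Toth} do not rely on the claim, but it raises the question of how accurately a de Finetti voting model can reproduce a prescribed distribution of margins. We answer this question for smooth distributions.

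Throughout the article, we assume that
\begin{equation}\label{eq:standing}
\varepsilon_{n,\lambda}\to0,\qquad\sigma_n:=\frac{1}{\varepsilon_{n,\lambda}\sqrt{n_\lambda}}\ \textup{ does not depend on }\lambda,\qquad\sigma_n\to0.
\end{equation}
The number $\sigma_n$ is the ratio of the binomial noise $\sqrt{n_\lambda}$ to the typical margin. If these ratios are fixed multiples of each other, they can be made equal by rescaling the coordinates of the function $f$ below.

\begin{defn}\label{def:profile}
A \emph{profile} is a compactly supported probability density $f\in C^4(\IR^M)$ with $f(-x)=f(x)$. For large $n$, the \emph{electorate with profile $f$} is the voting measure $\IQ_n$ which is exchangeable within each group and for which $\IQ_n(\boldsymbol{S}_n=x)$ is proportional to $f(x)$ on the set of possible values $x$ of $\boldsymbol{S}_n$.
\end{defn}

\begin{defn}\label{def:defect}
A \emph{poll} of size $k=(k_1,\ldots,k_M)$, $1\leq k_\lambda\leq n_\lambda$, consists of the first $k_\lambda$ votes of each group $\lambda$. We denote its distribution under $\IQ_n$ by $\IQ_{n,k}$ and set
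\[
D_{n,k}:=\inf_\mu d_{\textup{TV}}\left(\IQ_{n,k},\int P_m^{\otimes k}\,\mu(\textup{d}m)\right),
\]
where $\mu$ ranges over all probability measures on $[-1,1]^M$. If everybody is polled, we write $D_n$.
\end{defn}

Symmetrising $\mu$ does not increase the distance, so $D_{n,k}$ is the error of the best de Finetti voting model. We will show that $D_n=O(\sigma_n^3)$ and identify the coefficient of $\sigma_n^3$, which can be positive even for infinitely differentiable $f$. We will also show that restricting to a poll gains a factor which is exponentially small in $n/k$, in the range of poll sizes specified below, and we will find the exact exponent.

Finite de Finetti theorems, surveyed in \cite{GJK}, usually bound the error over all exchangeable distributions, and for that problem the order $k/n$ is optimal \cite{DF}. Exact representability of particular spin models is studied by Liggett, Steif, and T\'oth \cite{LST}. An exact representation always exists if the mixing measure may be signed, an observation which goes back to Jaynes (see \cite{JKY}, and \cite{Leonetti} for several groups). Our problem is to find the cost of making such a measure positive.

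The closest earlier work is in approximation theory. Rousseau \cite{Rousseau} showed that correcting the mixing density by derivatives of $f$ lets mixtures of beta densities approximate $f$ to the full order of its smoothness. Kruijer, Rousseau, and van der Vaart \cite{KRV} did the same for Gaussian-type kernels. Our first step is this correction. Their hypotheses exclude interior zeros of $f$, which turn out to be the source of the leading error. To our knowledge, neither the resulting lower bounds nor their dependence on the poll size were known. We also use the sum of squares decomposition of Fefferman and Phong \cite{FP} and an extremal density of Bohman \cite{Bohman}.

Section \ref{sec:Results} states the results, the main ones being Theorems \ref{thm:cubic} and \ref{thm:log} and Corollary \ref{cor:threshold}. They are proved in Section \ref{sec:Proofs}. Section \ref{sec:Examples} gives two examples, and Section \ref{sec:Conclusion} concludes.

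\section{\label{sec:Results}Results}

\begin{notation}
We write $\phi_v$ for the centred normal density with covariance matrix $v$ times the identity, in any dimension, and $B(z,h)$ for the closed Euclidean ball. The symbol $\cH$ denotes $(M-1)$-dimensional Hausdorff measure on $\IR^M$, which is counting measure if $M=1$. We identify densities with measures. For a finite signed measure $\eta$ with total variation norm $\|\eta\|_1$, we set
\[
\|\eta\|_*:=\frac12\left(\|\eta\|_1+\left|\int\textup{d}\eta\right|\right)\leq\|\eta\|_1.
\]
For the difference of two probability measures, $\|\cdot\|_*$ equals $d_{\textup{TV}}$. The symbols $O$, $o$, and $\Theta$ have their usual meaning, and $a_n\approx b_n$ means $a_n/b_n\to1$.
\end{notation}

The leading error is the product of a factor depending only on the poll and a factor depending only on the profile.

\begin{defn}\label{def:constants}
A finite signed measure $\eta$ on $\IR$ is \emph{admissible} if $\eta+(t^2-1)\dd t\geq0$. For $0<\theta\leq1$ and a profile $f$, we define
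\[
c(\theta):=\inf_{\eta\textup{ admissible}}\left\|\phi_{1/\theta}\ast\eta\right\|_*,\qquad\cI(f):=\frac12\int_{\{f=0\}}\Delta f\dd\cH.
\]
\end{defn}

Note that $\Delta f\geq0$ on $\{f=0\}$. For a single group, $\cI(f)$ is the sum of $f''/2$ over all zeros of $f$.

\begin{prop}\label{prop:c}
There is an absolute constant $C$ such that for all $0<\theta\leq1$
\[
\theta^{-3}\exp\left(-\frac{\pi^2}{2\theta}\right)\leq c(\theta)\leq C\,\theta^{-3}\exp\left(-\frac{\pi^2}{2\theta}\right).
\]
\end{prop}

\begin{thm}\label{thm:cubic}
Let $f$ be a profile and assume (\ref{eq:standing}). Then $\cI(f)<\infty$. If $k_\lambda/n_\lambda\to\theta\in(0,1]$ for each $\lambda$, then
\[
\frac{D_{n,k}}{\sigma_n^3}\xrightarrow[n\to\infty]{}c(\theta)\,\cI(f).
\]
\end{thm}

The theorem requires no regularity of the zero set of $f$. For comparison, the contraction of $\mu=f$ used in \cite{Toth} lies at distance $\left(\|\Delta f\|_1/4+o(1)\right)\sigma_n^2$ from $\IQ_n$ (see Remark \ref{rem:contraction}). So a better de Finetti measure always gains a factor $\sigma_n$, and no de Finetti measure gains more if $\cI(f)>0$.

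The constants have a simple interpretation. At distance $t\sigma_n$ from a hypersurface of quadratic zeros, the natural mixing density is approximately a multiple of $\sigma_n^2(t^2-1)$, so its negative mass is of order $\sigma_n^3$. Sampling $t^2-1$ at the odd integers produces a positive measure. This grid has frequency $\pi$, which the noise of the poll damps by $\exp(-\pi^2/(2\theta))$. The lower bounds show that the exponent cannot be improved.

For smaller polls, we consider the power law
\begin{equation}\label{eq:power}
n_\lambda=\Theta(n),\qquad\varepsilon_{n,\lambda}=\Theta\left(n^{-\alpha}\right),\qquad0<\alpha<\tfrac12,
\end{equation}
under which $\sigma_n=\Theta\left(n^{\alpha-1/2}\right)$.

\begin{thm}\label{thm:log}
Let $f$ be a profile and assume (\ref{eq:standing}) and (\ref{eq:power}). Let $k_\lambda\approx\tau n_\lambda/\ln n$ for each $\lambda$, where $\tau>0$, and set
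\[
\kappa:=\frac32-3\alpha+\frac{\pi^2}{2\tau}.
\]
\begin{enumerate}
\item We have $D_{n,k}\leq n^{-\min\{\kappa,\,2-4\alpha\}+o(1)}$.
\item If $\cI(f)>0$ and $\kappa<2-4\alpha$, then $D_{n,k}=n^{-\kappa+o(1)}$.
\end{enumerate}
\end{thm}

The exponent $2-4\alpha$ corresponds to a remainder of order $\sigma_n^4$. With more smoothness, the error keeps falling as $\tau$ decreases.

\begin{thm}\label{thm:smooth}
Let $f\in C^\infty$ be a profile and assume (\ref{eq:standing}) and (\ref{eq:power}). For every $N>0$, there is a $\tau>0$ such that $D_{n,k}=O\left(n^{-N}\right)$ whenever $k_\lambda\leq\tau n_\lambda/\ln n$ for each $\lambda$.
\end{thm}

We can now say when the error $O(1/n)$ claimed in \cite{Toth} is attainable.

\begin{cor}\label{cor:threshold}
Let $f$ be a profile with $\cI(f)>0$ and assume (\ref{eq:standing}) and (\ref{eq:power}).
\begin{enumerate}
\item $D_n=O(1/n)$ holds if and only if $\alpha\leq1/6$.
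\item If $1/6<\alpha<1/4$ and $k_\lambda\approx\tau n_\lambda/\ln n$ for each $\lambda$, then
\[
nD_{n,k}\xrightarrow[n\to\infty]{}\begin{cases}0&\textup{if }\tau<\pi^2/(6\alpha-1),\\ \infty&\textup{if }\tau>\pi^2/(6\alpha-1).\end{cases}
\]
\item If $1/4\leq\alpha<1/2$ and $f\in C^\infty$, then the same limit is $0$ for all sufficiently small $\tau$ and $\infty$ for all sufficiently large $\tau$.
\end{enumerate}
\end{cor}

The first two statements cover the empirical range $0.1\leq\alpha\leq0.2$, and the transition at $\alpha=1/6$ lies inside it.

\section{\label{sec:Proofs}Proofs}

We write $\sigma:=\sigma_n$ and $\varepsilon_\lambda:=\varepsilon_{n,\lambda}$, and we always take $n$ sufficiently large. Constants may depend on $f$, $M$, and parameters that have been fixed, but not on $n$. Let $\Lambda$ be a fixed cube containing all points within distance $2$ of $\supp f$.

\subsection{Auxiliary Results}

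We parametrise the biases by $m_\lambda=\varepsilon_\lambda x_\lambda$, where $x\in U_n:=\prod_\lambda[-1/\varepsilon_\lambda,1/\varepsilon_\lambda]\supset\Lambda$. Let $P_x$ and $E_x$ refer to independent votes with these biases. The normalised margins of the poll are
\[
Y_\lambda:=\frac{1}{\varepsilon_\lambda k_\lambda}\sum_{i=1}^{k_\lambda}X_{\lambda i}=x_\lambda+\sigma\xi_\lambda,\qquad\xi_\lambda:=\frac{\sqrt{n_\lambda}}{k_\lambda}\sum_{i=1}^{k_\lambda}(X_{\lambda i}-m_\lambda).
\]
Set $v_\lambda:=n_\lambda/k_\lambda$. Under $P_x$, the $\xi_\lambda$ are independent and centred with variances $(1-m_\lambda^2)v_\lambda$. Hoeffding's inequality gives
\begin{equation}\label{eq:Hoeffding}
P_x\left(|\xi_\lambda|\geq r\right)\leq2\exp\left(-r^2/(2v_\lambda)\right),\qquad x\in U_n,\ r>0.
\end{equation}

Let $Q$ be the distribution of $Y$ under $\IQ_n$. For a finite signed or complex measure $\nu$ on $U_n$, let $K\nu:=\int P_x(Y\in\cdot)\,\nu(\textup{d}x)$. Given $Y$, the poll is uniformly distributed under all the measures in Definition \ref{def:defect}. Therefore,
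\begin{equation}\label{eq:D}
D_{n,k}=\inf_{\nu\geq0}\|K\nu-Q\|_*.
\end{equation}
We need not require $\nu$ to have mass one here. Indeed, if its mass is $s>0$, then $\|K\nu/s-Q\|_1\leq\|K\nu-Q\|_1+|s-1|$, and $\nu=0$ gives the value $1$.

For a signed measure $\rho$ on $U_n$, we define the cost of making it positive,
\[
\cR(\rho):=\inf_{\nu\geq0}\|K(\nu-\rho)\|_*.
\]
This is a continuous sublinear function of the finite-dimensional vector $K\rho$, so it is subadditive for both sums and integrals. It satisfies $\cR(\rho)\leq\|\rho_-\|_1$, and $\rho\geq\rho'$ implies $\cR(\rho)\leq\cR(\rho')$. From now on,
\[
\rho:=f-\sigma^2Af,\qquad A:=\sum_\lambda\left(\tfrac12\left(1-\varepsilon_\lambda^2x_\lambda^2\right)\partial_\lambda^2-2\varepsilon_\lambda^2x_\lambda\partial_\lambda\right).
\]
Note that $Af\to\Delta f/2$ uniformly.

\begin{lem}\label{lem:signed}
There are numbers $s_n\to1$ such that, uniformly in $k$,
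\[
\|s_nK\rho-Q\|_1=O(\sigma^4)\qquad\textup{and}\qquad D_{n,k}=s_n\cR(\rho)+O(\sigma^4).
\]
\end{lem}

\begin{proof}
The second statement follows from the first and (\ref{eq:D}). Passing to a poll contracts $\|\cdot\|_1$, so we may assume $k_\lambda=n_\lambda$.

For $x\in\Lambda$, set $j_\lambda:=n_\lambda(1+\varepsilon_\lambda x_\lambda)/2$. Let $W_x$ be a random vector with independent components such that $(1+\varepsilon_\lambda W_{x,\lambda})/2$ has the beta distribution with parameters $j_\lambda+1$ and $n_\lambda-j_\lambda+1$. For each possible value $x\in\Lambda$ of $Y$ and each bounded function $g$, the beta integral gives
\begin{equation}\label{eq:beta}
Kg\{x\}=V_n\,\IE g(W_x),\qquad V_n:=\prod_\lambda\frac{2}{\varepsilon_\lambda(n_\lambda+1)}.
\end{equation}
The variable $\varepsilon_\lambda W_{x,\lambda}$ has mean $\bar m=n_\lambda\varepsilon_\lambda x_\lambda/(n_\lambda+2)$. Its second, third, and fourth central moments are
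\[
\frac{1-\bar m^2}{n_\lambda+3},\qquad-\frac{4\bar m(1-\bar m^2)}{(n_\lambda+3)(n_\lambda+4)},\qquad O\left(n_\lambda^{-2}\right).
\]
Since $1/n_\lambda=\sigma^2\varepsilon_\lambda^2$, the first four moments of $W_{x,\lambda}-x_\lambda$ equal $-2\sigma^2\varepsilon_\lambda^2x_\lambda$, $\sigma^2(1-\varepsilon_\lambda^2x_\lambda^2)$, $0$, and $0$, each up to $O(\sigma^4)$. Taylor's theorem yields, uniformly on $\Lambda$,
\begin{equation}\label{eq:Taylor}
\IE f(W_x)=f(x)+\sigma^2Af(x)+O(\sigma^4),\qquad\IE(Af)(W_x)=Af(x)+O(\sigma^2).
\end{equation}
Hence $K\rho\{x\}=V_n\left(f(x)+O(\sigma^4)\right)$ at each of the $O(1/V_n)$ possible values in $\Lambda$. By (\ref{eq:Hoeffding}), the mass of $K|\rho|$ outside $\Lambda$ is smaller than any power of $\sigma$. Finally, $Q\{x\}=f(x)/Z_n$ for a normalising constant $Z_n$, and $V_nZ_n\to1$ by convergence of Riemann sums. We take $s_n:=1/(V_nZ_n)$.
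\end{proof}

\begin{rem}\label{rem:contraction}
Let everybody be polled. The contraction of $f$ leads to the distribution $Kf$. Summing (\ref{eq:beta}) for $g=f$ and using (\ref{eq:Taylor}) and $\int\Delta f=0$, we find $V_nZ_n=1+o(\sigma^2)$. Another application of (\ref{eq:Taylor}) gives $d_{\textup{TV}}(Kf,Q)=\left(\|\Delta f\|_1/4+o(1)\right)\sigma^2$.
\end{rem}

We quote the following result of Fefferman and Phong \cite{FP}. A detailed proof is given in \cite{LM}. Here $C^{1,1}$ is the class of functions with Lipschitz gradient.

\begin{lem}\label{lem:FP}
Every non-negative, compactly supported $f\in C^4(\IR^M)$ is a finite sum $f=\sum_iu_i^2$ with $u_i\in C^{1,1}(\IR^M)$.
\end{lem}

We fix such a decomposition. The $u_i$ vanish outside $\supp f$. Comparing second order expansions at a zero of $f$ shows that
\begin{equation}\label{eq:laplace}
\tfrac12\Delta f=\sum_i|\nabla u_i|^2\qquad\textup{on }\{f=0\}.
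\end{equation}
Almost everywhere, we have $A(u_i^2)\leq|\nabla u_i|^2+C|u_i|$. For any fixed $b>1$, we also have $C\sigma^2|u_i|\leq(1-b^{-2})u_i^2+C_b\sigma^4$. Consequently,
\begin{equation}\label{eq:minorant}
\rho\geq b^{-2}\sum_iq_i-C_b\sigma^4\II_\Lambda,\qquad q_i:=u_i^2-b^2\sigma^2|\nabla u_i|^2.
\end{equation}
The next lemma controls the set on which $q_i$ is negative.

\begin{lem}\label{lem:slab}
Let $u\in C^{1,1}(\IR^M)$ have compact support. Then there is a constant $C$ such that
\[
\int_{\{|u|\leq h|\nabla u|\}}|\nabla u|\dd x\leq Ch\quad\textup{for all }h>0,\qquad\textup{and}\qquad\int_{\{u=0\}}|\nabla u|\dd\cH\leq C.
\]
\end{lem}

\begin{proof}
Let $r:=(u^2+h^2|\nabla u|^2+h^4)^{1/2}$. The vector field $hu\nabla u/r$ is Lipschitz with compact support, so its divergence
\[
\frac{h|\nabla u|^2(r^2-u^2)}{r^3}+\frac{hu\Delta u}{r}-\frac{h^3u\,\nabla u\cdot(\nabla^2u)\nabla u}{r^3}
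\]
has integral $0$. The last two terms are $O(h)$, because $|u|\leq r$ and $h|\nabla u|\leq r$. The first term is non-negative, and it is at least $3^{-3/2}|\nabla u|$ where $|u|\leq h|\nabla u|$ and $|\nabla u|\geq h$. The set where $|\nabla u|<h$ contributes $O(h)$ to the integral in the lemma. This proves the first bound.

For small $h$, the normal tube of half-width $h/2$ over a given compact subset of $\{u=0,\nabla u\neq0\}$ lies in $\{|u|\leq h|\nabla u|\}$. Dividing the first bound by $h$ and letting $h\to0$ gives the second.
\end{proof}

Together with (\ref{eq:laplace}), the lemma shows that $\cI(f)<\infty$.

For the lower bounds, we need the geometry of the zeros. Let $f(z)=0$ and $a(z):=\Delta f(z)/2>0$. Then $\partial_\lambda^2f(z)>0$ for some $\lambda$, and near $z$ the zeros of $f$ lie on the $C^3$ hypersurface $\{\partial_\lambda f=0\}$. If the Hessian at $z$ has rank at least $2$, the nearby zeros even lie on a manifold of codimension $2$. So for $\cH$-almost all such $z$, the Hessian is $2a(z)\be_z\be_z^T$, where $\be_z$ is a unit normal of the hypersurface, determined up to sign.

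It follows that $\cI(f)=\sup_\Gamma\int_\Gamma a\dd\cH$, where $\Gamma$ ranges over the compact sets of zeros with Hessian of rank one. Each such $\Gamma$ is covered by finitely many compact pieces of hypersurfaces. Hence, uniformly in $x\in\IR^M$ and $r>0$,
\begin{equation}\label{eq:Ahlfors}
\cH(\Gamma\cap B(x,r))\leq Cr^{M-1},\qquad\sigma^{1-M}\int_\Gamma\left(1+\frac{|x-z|}{\sigma}\right)^{-M-3}\cH(\textup{d}z)\leq C,
\end{equation}
where the second bound follows from the first by dyadic decomposition. By Taylor's theorem, for $z\in\Gamma$ and $y\in\IR^M$,
\begin{equation}\label{eq:blowup}
\sigma^{-2}\rho(z+\sigma y)\to a(z)\left((y\cdot\be_z)^2-1\right),\qquad\sigma^{-2}|\rho(z+\sigma y)|\leq C(1+|y|^2).
\end{equation}

\subsection{Proof of Proposition \ref{prop:c}}\label{sec:c}

Set $v:=1/\theta\geq1$. For the upper bound, we define
\[
F(t):=(t^2-1)\exp\left(\frac{1-t^2}{2v^2}\right),\qquad\eta:=2\sum_{j\textup{ odd}}F(j)\delta_j-F(t)\dd t.
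\]
Since $F(j)\geq0$ for odd $j$ and $F(t)\leq t^2-1$ for all $t$, the measure $\eta$ is admissible. By Poisson summation,
\[
\phi_v\ast\eta(y)=\sum_{l\neq0}(-1)^l\int F(t)\phi_v(y-t)e^{i\pi lt}\dd t.
\]
We shift the $l$th integral to the line $\operatorname{Im}t=\pi v\operatorname{sgn}l$. There, the modulus of $e^{i\pi lt}$ is $e^{-\pi^2v|l|}$, the modulus of $\phi_v$ has grown by the factor $e^{\pi^2v/2}$, and the integral of $|F|$ is at most $Cv^3$. Integrating over $y$ and summing over $l$, we obtain $c(\theta)\leq\|\phi_v\ast\eta\|_1\leq Cv^3e^{-\pi^2v/2}$.

For the lower bound, let $\Phi$ be the convolution square of $\sqrt2\cos(\pi s)\II_{\{|s|\leq1/2\}}$, that is,
\[
\Phi(s)=\left((1-|s|)\cos\pi s+\pi^{-1}\sin\pi|s|\right)\II_{\{|s|\leq1\}}.
\]
For $\Omega>0$, the function $\Phi(\cdot/\Omega)$ is the characteristic function of an even probability density $G_\Omega$ with variance $\pi^2/\Omega^2$. This is Bohman's density \cite{Bohman}. For $0\leq r\leq1$, we have $0\leq\Phi(1-r)=\int_0^r\pi s\sin\pi s\dd s\leq\pi^2r^3/3$. The function
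\[
g(t):=\frac1{2\pi}\int\Phi(\omega/\Omega)\,e^{v\omega^2/2+i\omega t}\dd\omega
\]
satisfies $g\ast\phi_v=G_\Omega$. Using $(1-r)^2\leq1-r$, we get
\[
\|g\|_\infty\leq\frac{\pi\Omega}{3}\int_0^\infty r^3e^{v\Omega^2(1-r)/2}\dd r=32\pi\,\Omega^{-7}v^{-4}e^{v\Omega^2/2}.
\]
We choose $\Omega^2:=\pi^2+2/v$. Every admissible $\eta$ satisfies
\[
\|g\|_\infty\|\phi_v\ast\eta\|_1\geq\int G_\Omega\dd\eta\geq\int(1-t^2)G_\Omega(t)\dd t=\frac{2}{v\Omega^2}.
\]
Hence $c(\theta)\geq\frac{\pi^4}{32e}v^3e^{-\pi^2v/2}$, and $\pi^4>32e$. \qed

\subsection{Proof of Theorem \ref{thm:cubic}}

Again let $v:=1/\theta$. We first show that both the problem defining $c(\theta)$ and its dual have well-behaved approximate solutions.

\begin{lem}\label{lem:dual}
\begin{enumerate}
\item The infimum $c(\theta)$ is unchanged if $\eta$ is required to have a continuous density with compact support.
\item For each $\delta>0$, there are a closed interval $J\ni0$ of length $1$ and an even Schwartz function $g:\IR\to J$ such that $g\ast\phi_v\geq0$ and $\int(1-t^2)\,g\ast\phi_v(t)\dd t\geq c(\theta)-\delta$.
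\end{enumerate}
\end{lem}

\begin{proof}
1. Restricting an admissible $\eta$ to $[-R,R]$, $R\geq1$, preserves admissibility and changes $\eta$ arbitrarily little in norm if $R$ is large. Next, we convolve with a smooth even probability density supported in $[-s,s]$, $s\leq1$. This does not increase $\|\phi_v\ast\eta\|_*$, and the result is at least $1-t^2-s^2$. Admissibility is restored by adding $s^2$ times a fixed non-negative continuous function with compact support which equals $1$ on $[-R-1,R+1]$. Now let $s\to0$.

2. The pairs $(\phi_v\ast\eta,\eta(\IR))$ with admissible $\eta$ form a convex subset of $L^1\times\IR$. Its distance from the origin in the norm $(\|\cdot\|_1+|\cdot|)/2$ is $c(\theta)$. The Hahn--Banach theorem provides a function $g_0$ and a constant $\beta$, both bounded by $1/2$ in absolute value, such that $g_1:=g_0+\beta$ and $G_1:=g_1\ast\phi_v$ satisfy
\[
\int G_1\dd\eta\geq c(\theta)\qquad\textup{for all admissible }\eta.
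\]
The values of $g_1$ lie in $J:=[\beta-1/2,\beta+1/2]$. Since we may add arbitrary positive point masses to $\eta$, we have $G_1\geq0$. Taking $\eta=(1-t^2)\II_{[-R,R]}$ and letting $R\to\infty$ shows that $(1+t^2)G_1$ is integrable and $\int(1-t^2)G_1\dd t\geq c(\theta)$.

For $s>0$, set $r:=\sqrt{1+sv}$ and $g_2(t):=e^{-st^2/2}g_1(rt)\in J$. Completing the square gives
\[
g_2\ast\phi_v(t)=r^{-1}e^{-st^2/(2r^2)}G_1(t/r)\geq0.
\]
By dominated convergence, $\int(1-t^2)\,g_2\ast\phi_v\dd t\to\int(1-t^2)G_1\dd t$ as $s\to0$. We fix a small $s$, symmetrise $g_2$, and convolve it with a sufficiently narrow centred normal density to obtain $g$.
\end{proof}

By Lemma \ref{lem:signed}, it suffices to prove $\sigma^{-3}\cR(\rho)\to c(\theta)\cI(f)$.

\subsubsection{Upper bound}

Fix $b>1$, $\delta>0$, and an admissible continuous function $\eta$ with compact support. Let $\zeta:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,\delta]$, and equal to $0$ on $[2\delta,\infty)$. On $\{f\geq\delta\}$, we have $\sum_iq_i=f-O(\sigma^2)\geq0$. Hence $\sum_iq_i\geq\sum_i\zeta(f)q_i$ everywhere. We fix $i$, drop it from the notation, and split
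\[
\zeta(f)q=\zeta(f)\zeta(|\nabla u|)\,q+\chi q,\qquad\chi:=\zeta(f)\left(1-\zeta(|\nabla u|)\right).
\]
By Lemma \ref{lem:slab}, the negative part of the first summand has integral at most
\[
2\delta b^2\sigma^2\int_{\{|u|\leq b\sigma|\nabla u|\}}|\nabla u|\dd x\leq C\delta\sigma^3,
\]
with $C$ independent of $\delta$. For the second summand, we define
\[
\eta_n:=b^2\sigma^2\chi\,|\nabla u|^2\,\eta\left(\frac{u}{b\sigma|\nabla u|}\right),
\]
which is understood to be $0$ where $\chi=0$. Admissibility gives $\chi q+\eta_n\geq0$, and so $\cR(\chi q)\leq\|K\eta_n\|_*$.

On the support of $\eta_n$, we have $|\nabla u|\geq\delta$ and $|u|=O(\sigma)$. Thus the support lies within distance $O(\sigma)$ of a fixed compact part of the $C^{1,1}$ hypersurface $\Sigma:=\{u=0,\nabla u\neq0\}$, and $\|\eta_n\|_1=O(\sigma^3)$.

Let us spread each atom of the distribution of $Y$ uniformly over its lattice cell, an operation which preserves $\|\cdot\|_*$. By the de Moivre--Laplace local limit theorem and Scheff\'e's lemma, the resulting density under $P_x$ differs from $\phi_{v\sigma^2}(\cdot-x)$ by $o(1)$ in $L^1$, uniformly in $x\in\Lambda$. Therefore,
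\[
\|K\eta_n\|_*=\|\phi_{v\sigma^2}\ast\eta_n\|_*+o(\sigma^3).
\]
For $z\in\Sigma$ with normal $\be:=\nabla u(z)/|\nabla u(z)|$, we have the bounded convergence
\[
\sigma^{-2}\eta_n(z+\sigma y)\to b^2\chi(z)|\nabla u(z)|^2\,\eta(y\cdot\be/b),
\]
which implies
\[
\sigma^{-2}\,\phi_{v\sigma^2}\ast\eta_n(z+\sigma t\be)\to b^2\chi(z)|\nabla u(z)|^2\,\phi_{v/b^2}\ast\eta(t/b).
\]
In the normal coordinates $(z,t)$, the volume element on $\{|t|\leq R\}$ is $(1+o(1))\sigma\dd t\,\cH(\textup{d}z)$. The mass of $\phi_{v\sigma^2}\ast|\eta_n|$ outside this tube is at most $C\sigma^3$ times a normal tail probability which vanishes as $R\to\infty$. Applying dominated convergence to both terms of $\|\cdot\|_*$, we obtain
\[
\sigma^{-3}\|K\eta_n\|_*\to b^3\left\|\phi_{v/b^2}\ast\eta\right\|_*\int_\Sigma\chi|\nabla u|^2\dd\cH.
\]
We sum over $i$ and use (\ref{eq:minorant}):
\[
\limsup_{n\to\infty}\frac{\cR(\rho)}{\sigma^3}\leq b^3\left\|\phi_{v/b^2}\ast\eta\right\|_*\sum_i\int_{\{u_i=0,\,f\leq2\delta\}}|\nabla u_i|^2\dd\cH+C\delta.
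\]
As $\delta\to0$, the sum tends to $\cI(f)$ by Lemma \ref{lem:slab}, dominated convergence, and (\ref{eq:laplace}). We then let $b\to1$ and take the infimum over $\eta$, using Lemma \ref{lem:dual}.

\subsubsection{Lower bound}

We construct a test function whose expectation is non-negative under every $P_x$ but negative under $K\rho$. Fix a compact set $\Gamma$ as in (\ref{eq:Ahlfors}) and $\delta>0$, and take $g$ and $J$ from Lemma \ref{lem:dual}. For $z\in\Gamma$, write $y^\perp:=y-(y\cdot\be_z)\be_z$, and let $\psi$ be the standard normal density on the hyperplane $\be_z^\perp$ (with $\psi=1$ if $M=1$). We define
\[
H_z(y):=g(y\cdot\be_z)\psi(y^\perp)+\delta(1+|y|)^{-M-3},\qquad T(x):=\sigma^{1-M}\int_\Gamma H_z\left(\frac{x-z}{\sigma}\right)\cH(\textup{d}z).
\]

\emph{Step 1: $E_xT(Y)\geq0$ for all $x\in U_n$.} Writing $x=z+\sigma y$, it suffices to show $E_xH_z(y+\xi)\geq0$. The functions $H_z$ are rotations of one bounded Lipschitz function, which exceeds $\frac\delta2(1+|y|)^{-M-3}$ outside a fixed ball. By (\ref{eq:Hoeffding}), for large $|y|$,
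\[
E_xH_z(y+\xi)\geq C^{-1}|y|^{-M-3}-Ce^{-|y|^2/C}.
\]
This is positive for $|y|\geq R$, with $R$ independent of $n$ and $z$. For $|y|\leq R$, the central limit theorem shows that $E_xH_z(y+\xi)$ converges to $H_z\ast\phi_v(y)$, uniformly in $y$ and $z$. The limit is bounded below by a positive constant on this ball, because $g\ast\phi_v\geq0$ and $\delta>0$.

\emph{Step 2: all values of $T$ lie within $C\delta+o(1)$ of $J$, with $C$ independent of $\delta$.} By (\ref{eq:Ahlfors}), the second summand of $H_z$ contributes at most $C\delta$. Let $T^0$ be the contribution of the first summand, and take any sequence of points $x_n$. If $\dist(x_n,\Gamma)/\sigma\to\infty$, then $T^0(x_n)\to0\in J$ by (\ref{eq:Ahlfors}) and the rapid decay of $g$ and $\psi$.

Otherwise, along a subsequence, $x_n=z_n+\sigma y_n$ with $z_n\in\Gamma$, $z_n\to z$, and $y_n\to y$. Near $z$, the set $\Gamma$ lies on a $C^3$ hypersurface with normal $\be_z$ at $z$. So along a further subsequence, the restriction of $\cH$ to $(\Gamma-z_n)/\sigma$ converges vaguely to a measure dominated by Lebesgue measure on $\be_z^\perp$. The tails are controlled by (\ref{eq:Ahlfors}), and $H_z$ depends continuously on $z$. Hence $T^0(x_n)\to p\,g(y\cdot\be_z)$ for some $p\in[0,1]$. This limit lies in $J$, which proves the claim.

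\emph{Step 3: the expectation under $K\rho$.} Substituting $x=z+\sigma y$, we have
\begin{equation}\label{eq:Trho}
\sigma^{-3}\int T\dd K\rho=\int_\Gamma\int\sigma^{-2}\rho(z+\sigma y)\,E_{z+\sigma y}H_z(y+\xi)\dd y\,\cH(\textup{d}z).
\end{equation}
By (\ref{eq:Hoeffding}), the expectation is $O\left((1+|y|)^{-M-3}\right)$. By (\ref{eq:blowup}) and dominated convergence, (\ref{eq:Trho}) tends to
\[
\int_\Gamma a(z)\int\left((y\cdot\be_z)^2-1\right)H_z\ast\phi_v(y)\dd y\,\cH(\textup{d}z)\leq-\left(c(\theta)-C\delta\right)\int_\Gamma a\dd\cH,
\]
again with $C$ independent of $\delta$.

If a function $T$ takes values in an interval of length $L$ containing $0$, then subtracting the midpoint shows that $\int T\dd\eta\leq L\|\eta\|_*$ for every signed measure $\eta$. The three steps therefore give, uniformly in $\nu\geq0$,
\[
(1+C\delta+o(1))\,\|K(\nu-\rho)\|_*\geq\int T\dd K(\nu-\rho)\geq\sigma^3\left((c(\theta)-C\delta)\int_\Gamma a\dd\cH-o(1)\right).
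\]
We take the infimum over $\nu$, let $n\to\infty$ and $\delta\to0$, and take the supremum over $\Gamma$. \qed

\subsection{Proof of Theorem \ref{thm:log}}

Now $v:=\tau^{-1}\ln n$, so that $v_\lambda\approx v$. The error in the local limit theorem is no longer negligible, and we work with the binomial probabilities directly.

Set $h:=\sigma(\ln n)^2$. Let $\chi_z$ be the density $\phi_{(\sigma\ln n)^2}(\cdot-z)$, restricted to $B(z,h)$ and normalised to have integral $1$. Then $\int\chi_z(x)\dd z=1$ for all $x$, so these functions form a continuous partition of unity. We only need those $z$ which lie within distance $h$ of $\supp f$.

\begin{lem}\label{lem:osc}
Fix $\Omega>0$ and $r\in\mathbb{N}$. Uniformly in such $z$, in polynomials $q$ of degree at most $r$, and in $\omega\in\IR^M$ with $|\omega|\geq\Omega$,
\[
\left\|K\left(\chi_z(x)q(x)e^{i\omega\cdot x/\sigma}\dd x\right)\right\|_1\leq n^{-\Omega^2/(2\tau)+o(1)}\sup_{B(z,h)}|q|.
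\]
\end{lem}

\begin{proof}
The probabilities $p_y(x):=P_x(Y=y)$ are polynomials in $x$. For real $t$ and $|m|<1$,
\[
\frac{|1+m+it|+|1-m-it|}{2}\leq1+\frac{t^2}{2(1-m^2)}.
\]
Let $\be:=\omega/|\omega|$. At the point $x+i\sigma s\be$, the bias of group $\lambda$ has imaginary part $s\be_\lambda/\sqrt{n_\lambda}$. Multiplying the above bound over all polled voters, we obtain, uniformly in $x\in\Lambda$,
\[
\sum_y|p_y(x+i\sigma s\be)|\leq\exp\left(\sum_\lambda\frac{s^2\be_\lambda^2}{2v_\lambda(1-m_\lambda^2)}\right)=\exp\left((1+o(1))\frac{s^2}{2v}\right).
\]

We compute $\int\chi_zq\,p_ye^{i\omega\cdot x/\sigma}\dd x$ by integrating first along the chords of $B(z,h)$ parallel to $\be$. On each chord, the integrand is the restriction of an entire function. By Cauchy's theorem, we may replace the chord by the other three sides of the rectangle swept out by adding $i\sigma s\be$, $0\leq s\leq\Omega v$. On this rectangle, the exponential has modulus at most $e^{-\Omega s}$. The modulus of the normal density grows by the factor $\exp\left(s^2/(2(\ln n)^2)\right)=O(1)$. Since $\sigma s\leq h$, equivalence of norms on polynomials gives $|q|\leq C\sup_{B(z,h)}|q|$.

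After summing over $y$, the sides with $s=\Omega v$ contribute at most $e^{-(1-o(1))\Omega^2v/2}\sup_{B(z,h)}|q|$. The remaining sides lie over the boundary of the ball, where the normal density carries the factor $e^{-(\ln n)^2/2}$. They contribute at most $n^{o(1)}e^{-(\ln n)^2/2}\sup_{B(z,h)}|q|$, which is negligible.
\end{proof}

\subsubsection{Upper bound}

Fix $b>1$, and consider one function $u=u_i$ and the corresponding $q=q_i$ in (\ref{eq:minorant}). Let $\ell_z$ be the affine Taylor polynomial of $u$ at $z$. On $B(z,h)$, we have $u=\ell_z+O(h^2)$ and $\nabla u=\nabla u(z)+O(h)$. It follows that $u^2\geq b^{-1}\ell_z^2-Ch^4$ and $|\nabla u|^2\leq b|\nabla u(z)|^2+Ch^2$, and therefore
\[
q\geq b^{-1}q_z-Ch^4\ \textup{ on }B(z,h),\qquad q_z:=\ell_z^2-b^4\sigma^2|\nabla u(z)|^2.
\]
Using the partition of unity, we get $\cR(q)\leq\int\cR(\chi_zq_z)\dd z+Ch^4$.

If $|u(z)|\geq2h|\nabla u(z)|$, then $q_z\geq0$ on $B(z,h)$ and $\cR(\chi_zq_z)=0$. Otherwise, $\nabla u(z)\neq0$ and $|q_z|\leq Ch^2|\nabla u(z)|^2$ on $B(z,h)$. Fix a smooth function $w\geq0$ on $\IR$ with period $2b^3$ and mean $1$ which vanishes on $[-b^2,b^2]$. Then
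\[
\nu_z:=\chi_zq_z\,w\left(\frac{\ell_z}{\sigma|\nabla u(z)|}\right)\geq0.
\]
The Fourier series of $w-1$ converges absolutely, and all its frequencies have modulus at least $\pi/b^3$. Applying Lemma \ref{lem:osc} term by term gives
\[
\cR(\chi_zq_z)\leq\|K(\nu_z-\chi_zq_z)\|_1\leq n^{-\pi^2/(2b^6\tau)+o(1)}h^2|\nabla u(z)|^2.
\]
By Lemma \ref{lem:slab}, the integral of $|\nabla u(z)|^2$ over these $z$ is $O(h)$. Since $h=\sigma n^{o(1)}$, we conclude from (\ref{eq:minorant}) and Lemma \ref{lem:signed} that
\[
D_{n,k}\leq n^{o(1)}\left(\sigma^3n^{-\pi^2/(2b^6\tau)}+\sigma^4\right).
\]
As $b>1$ is arbitrary, the first statement follows.

\subsubsection{Lower bound}

Fix $\Gamma$ as in (\ref{eq:Ahlfors}) with $\int_\Gamma a\dd\cH>0$, and fix $\pi<\Omega'<\Omega$. Let $\Psi\geq0$ be a radial Schwartz function on $\IR^M$ with $\Psi(0)>0$ whose Fourier transform has compact support. With Bohman's density from Section \ref{sec:c}, we set
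\[
\cG_z(y):=G_{\Omega'}(y\cdot\be_z)\,\Psi(y/R_0)\geq0,\qquad\beta:=\int\left(1-(y\cdot\be_z)^2\right)\cG_z(y)\dd y.
\]
The number $\beta$ does not depend on $z$. As $R_0\to\infty$, $R_0^{1-M}\beta$ tends to a positive multiple of $1-(\pi/\Omega')^2$. We fix $R_0$ so large that $\beta>0$ and the Fourier transform $\widehat\cG_z$ of the Schwartz function $\cG_z$ is supported in $B(0,\Omega)$.

Let $R:=n^{\alpha/(M+3)}$, and define
\[
H^0_z(y):=\frac{1}{(2\pi)^M}\int\widehat\cG_z(\omega)\exp\left(\frac12\sum_\lambda v_\lambda\omega_\lambda^2+i\omega\cdot y\right)\textup{d}\omega,\qquad H_z:=H_z^0+n^{-\alpha}\II_{B(0,2R)}.
\]
As before, let $T(x):=\sigma^{1-M}\int_\Gamma H_z((x-z)/\sigma)\,\cH(\textup{d}z)$. Integration by parts shows that, for each fixed $N$,
\begin{equation}\label{eq:decay}
|H_z^0(y)|\leq n^{\Omega^2/(2\tau)+o(1)}(1+|y|)^{-N}.
\end{equation}
By (\ref{eq:Ahlfors}), this gives $\|T\|_\infty\leq n^{\Omega^2/(2\tau)+o(1)}$, since the indicator contributes only $O(n^{-\alpha}R^{M-1})=o(1)$.

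Uniformly in $x\in\Lambda$ and $|\omega|\leq\Omega$, a Taylor expansion yields
\[
\ln E_xe^{i\omega\cdot\xi}=-\frac12\sum_\lambda v_\lambda\omega_\lambda^2+O\left(vn^{-2\alpha}+v^2n^{-1/2}\right),
\]
and the remainder is $o(n^{-\alpha})$. Write $x=z+\sigma y$ with $z\in\Gamma$. If $|y|\leq R$, then $x\in\Lambda$, because $\sigma R\to0$ for $\alpha<2/5$. To cover all $\alpha<1/2$, we replace $R$ by $\min\{R,\sigma^{-1/2}\}$ here and in the definition of $H_z$; this is still at least a positive power of $n$, and the bound on $\|T\|_\infty$ is unaffected. We obtain
\begin{equation}\label{eq:near}
E_xH_z^0(y+\xi)=\cG_z(y)+o(n^{-\alpha}),\qquad|y|\leq R.
\end{equation}
For all other $x\in U_n$, we distinguish the cases $|\xi|<|y|/2$ and $|\xi|\geq|y|/2$. Then (\ref{eq:decay}) and (\ref{eq:Hoeffding}) give, for every fixed $N$,
\begin{equation}\label{eq:far}
\left|E_xH_z^0(y+\xi)\right|\leq n^{-N}|y|^{-M-3},\qquad|y|>R.
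\end{equation}
For $|y|\leq R$, the indicator adds at least $n^{-\alpha}/2$ to (\ref{eq:near}), which makes the expectation non-negative. Together with (\ref{eq:far}), this shows that $E_xT(Y)\geq-o(\sigma^3)$, uniformly in $x\in U_n$.

We now evaluate (\ref{eq:Trho}) for the present $T$. By (\ref{eq:blowup}) and (\ref{eq:Hoeffding}), the indicator and the remainder in (\ref{eq:near}) contribute $O(n^{-\alpha}R^{M+2})=o(1)$. The contribution of (\ref{eq:far}) is also $o(1)$. By dominated convergence,
\[
\sigma^{-3}\int T\dd K\rho\to-\beta\int_\Gamma a\dd\cH<0.
\]
Hence every probability measure $\nu$ on $U_n$ satisfies $\|T\|_\infty\|K\nu-s_nK\rho\|_1\geq\sigma^3/C$. By Lemma \ref{lem:signed},
\[
D_{n,k}\geq\sigma^3n^{-\Omega^2/(2\tau)-o(1)}-C\sigma^4.
\]
If $\kappa<2-4\alpha$, the first term dominates for all $\Omega$ close to $\pi$. Letting $\Omega\to\pi$ and using the first statement proves the second. \qed

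\subsection{Proof of Theorem \ref{thm:smooth}}

Since $D_{n,k}$ is non-decreasing in each $k_\lambda$, we may assume $k_\lambda=\lfloor\tau n_\lambda/\ln n\rfloor$. We keep $h$ and $\chi_z$ from the last proof and fix an integer $r\geq2$ with $r(1/2-\alpha)>N$.

\emph{Step 1: a signed representation of order $r$.} For a multi-index $\iota$, the moment $\mu_\iota(x):=\IE(W_x-x)^\iota$ is a polynomial of degree at most $|\iota|$ in $x$. It is $O(\sigma^{|\iota|})$ on $\Lambda$, because the $j$th absolute central moment of a beta distribution with parameter sum $n_\lambda+2$ is $O(n_\lambda^{-j/2})$. By equivalence of norms, all derivatives of $\mu_\iota$ are also $O(\sigma^{|\iota|})$ on $\Lambda$. We set
\[
\cL:=\sum_{1\leq|\iota|<r}\frac{\mu_\iota}{\iota!}\partial^\iota,\qquad\tilde\rho:=\sum_{j=0}^{r-1}(-\cL)^jf.
\]
The function $\tilde\rho$ vanishes outside $\supp f$, and its derivatives are bounded uniformly in $n$. By Taylor's theorem, $\IE\tilde\rho(W_x)=(1+\cL)\tilde\rho(x)+O(\sigma^r)=f(x)+O(\sigma^r)$. As in Lemma \ref{lem:signed}, it follows that $D_{n,k}=s_n\cR(\tilde\rho)+O(\sigma^r)$. Every term of $\tilde\rho-f$ is a derivative $\partial^\iota f$, $|\iota|\geq1$, with a coefficient $O(\sigma^{|\iota|})$. Thus
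\begin{equation}\label{eq:higher}
|\tilde\rho-f|\leq C\sum_{j=1}^{r-1}\sigma^j|\nabla^jf|+C\sigma^r.
\end{equation}

\emph{Step 2: the negative set is thin.} Let $L\geq1$ be a constant, and consider any axis-parallel cube of side $L\sigma$. Let $p$ be the Taylor polynomial of $f$ of degree less than $r$ at its centre, and let $S$ be the maximum of $|p|$ on the cube. On the concentric cube of side $3L\sigma$, we have $\sigma^j|\nabla^jp|\leq CS/L$ for $j\geq1$, with $C$ independent of $L$. Using $f=|f|$ and (\ref{eq:higher}), we find there
\[
\tilde\rho\geq|p|-CS/L-C_L\sigma^r.
\]
Let $F:=\{\tilde\rho<-C_L\sigma^r\}$, and let $F'$ be its open $\sigma$-neighbourhood. Within the original cube, $F'$ is contained in $\{|p|<C'S/L\}$. By compactness of the unit sphere of the space of polynomials of degree less than $r$, the fraction of the cube occupied by this set is at most a number $\delta(L)$ which tends to $0$ as $L\to\infty$.

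\emph{Step 3: a weight without low frequencies.} We adapt an iteration familiar from signal recovery (cf.\ \cite{DS}). Let $F_z$ be the extension of $F'\cap B(z,2h)$ with period $6h$ in each coordinate. It also occupies at most a fraction $\delta(L)$ of each axis-parallel cube of side $L\sigma$. Fix a real Schwartz function $\Xi$ with $\widehat\Xi=1$ on $B(0,1)$, and let $\Pi$ be convolution with $(L\sigma)^{-M}\Xi(\cdot/(L\sigma))$. For bounded $w_0$ vanishing outside $F_z$, we have $\|\Pi w_0\|_\infty\leq C\delta(L)\|w_0\|_\infty$. We fix $L$, independently of $\tau$, so that $C\delta(L)\leq1/2$.

By the contraction principle, the equation $w_0=\II_{F_z}(1+\Pi w_0)$ has a periodic solution with $\|w_0\|_\infty\leq2$. The function $w_1:=1+\Pi w_0-w_0$ takes values in $[0,2]$ and vanishes on $F_z$. Moreover, $w_1-1$ has no frequencies of modulus at most $1/(L\sigma)$. Let $w$ be the convolution of $w_1$ with a fixed smooth probability density, rescaled to have support in $B(0,\sigma/2)$. Then $w$ takes values in $[0,2]$ and vanishes on $F\cap B(z,h)$. The function $w-1$ has the same frequency gap, and the absolute values of its Fourier coefficients sum to $O((h/\sigma)^M)=n^{o(1)}$.

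The measure $\nu_z:=\chi_z(\tilde\rho+C_L\sigma^r)w$ is non-negative. If $q$ is the Taylor polynomial of $\tilde\rho$ at $z$ of degree less than $r$, then $\nu_z-\chi_z\tilde\rho$ differs from $\chi_zq\,(w-1)$ by $O(h^r)$ in $L^1$. Lemma \ref{lem:osc} with $\Omega=1/L$ gives
\[
\cR(\chi_z\tilde\rho)\leq n^{o(1)}\left(n^{-1/(2L^2\tau)}+\sigma^r\right),
\]
uniformly in $z$. We integrate over the bounded set of relevant $z$ and choose $\tau<1/(2L^2N)$. \qed

\subsection{Proof of Corollary \ref{cor:threshold}}

By Theorem \ref{thm:cubic} and Proposition \ref{prop:c}, $D_n=\Theta\left(n^{3\alpha-3/2}\right)$, which gives the first statement. If $1/6<\alpha<1/4$, then $2-4\alpha>1$, and $\kappa-1$ has the sign of $\pi^2/(6\alpha-1)-\tau$. So the second statement follows from Theorem \ref{thm:log}. The third follows from Theorem \ref{thm:smooth} for small $\tau$, and from Theorem \ref{thm:log} for $\tau>\pi^2/(1-2\alpha)$, where $\kappa<2-4\alpha\leq1$. \qed

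\section{\label{sec:Examples}Examples of Exchangeable Electorates}

The condition $\cI(f)>0$ is met by electorates in which near ties are suppressed.

\begin{example}\label{exa:smooth}
Let $f(x):=Z^{-1}x_1^2\exp\left(-1/(1-|x|^2)\right)$ for $|x|<1$ and $f(x):=0$ otherwise, where $Z$ is the normalising constant. This profile is infinitely differentiable. It vanishes quadratically where the first group is tied, so $\cI(f)>0$, and all our results apply.

For a single group and $\varepsilon_n=n^{-\alpha}$, we have $\cI(f)=1/(eZ)$ and
\[
D_n\approx\frac{c(1)}{eZ}\,n^{3\alpha-3/2}.
\]
At $\alpha=0.2$, the contraction of $f$ has an error of order $n^{-0.6}$, and the best de Finetti voting model has an error of order $n^{-0.9}$. At $\alpha=0.1$, the orders are $n^{-0.8}$ and $n^{-1.2}$.
\end{example}

Some assumption on the point probabilities, such as the one in Definition \ref{def:profile}, is necessary. A smooth limiting distribution is not enough.

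\begin{example}\label{exa:rough}
Let $f$ be any profile, and let $d_n\to\infty$ be integers with $d_n\leq\sqrt{n_1}$. Condition $\IQ_n$ on the event
\[
\mathcal{E}_n:=\left\{|S_{n,1}|\leq n_1/4\ \textup{ and }\ d_n\textup{ divides }\lfloor|S_{n,1}|/2\rfloor\right\}.
\]
The result is a voting measure which is exchangeable within groups. Since $d_n=o(\varepsilon_{n,1}n_1)$, the vector $\boldsymbol{S}_n$ still converges in distribution to $f$. If $|m_1|\leq1/2$, unimodality of the binomial distribution gives $P_m^{\otimes n}(\mathcal{E}_n)=O\left(1/d_n+1/\sqrt{n_1}\right)$. If $|m_1|>1/2$, Chebyshev's inequality gives $P_m^{\otimes n}(\mathcal{E}_n)=O(1/n_1)$. So the total variation distance to the nearest de Finetti voting model tends to $1$.
\end{example}

\section{\label{sec:Conclusion}Conclusion}

For electorates with a $C^4$ profile in the subcritical regime (\ref{eq:standing}), de Finetti voting models achieve an error of order $\sigma_n^3$, one order better than the contraction in \cite{Toth}. This order is optimal exactly when $\cI(f)>0$. In that case, and under the power law (\ref{eq:power}), the bound $O(1/n)$ has the following scope:
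\begin{itemize}
\item For $\alpha\leq1/6$, it holds for the whole population.
\item For $1/6<\alpha<1/4$, it has a sharp threshold at the polled fraction $\pi^2/((6\alpha-1)\ln n)$.
\item For $1/4\leq\alpha<1/2$ and $f\in C^\infty$, the largest polled fraction for which it holds is of order $1/\ln n$.
\end{itemize}
These statements are asymptotic. For $\alpha=0.2$, for instance, the threshold fraction falls below $1$ only when $\ln n$ exceeds about $49$. We have not found a closed form for $c(\theta)$ or the threshold constant for $\alpha\geq1/4$.

\end{document}
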